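# Unified t-ratios for predictive regressions: normality is the only obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied researchers want to report a predictive slope with a standard error such that the t-ratio is standard normal however persistent the predictors are. The usual solutions converge more slowly than least squares near a unit root. We determine exactly when this loss can be avoided, for unknown intercepts, any fixed number of predictors and i.i.d. innovations with more than two moments. It can be avoided if and only if the innovations have no endogenous Gaussian factor. A single estimator is uniformly valid under every such innovation law and attains the least squares rate whenever that is possible. With one predictor it also attains a new efficiency bound. Under Gaussian innovations the obstacle is present at every sample size: no median-unbiased estimator of the slope exists.

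*Key words and phrases:* Autoregressive process, efficiency bound, nearly integrated, non-Gaussian innovations, predictive regressions, uniform inference, unit root.

## 1. Introduction

Whether asset returns can be forecast from valuation ratios or interest rates is usually decided by regressing the return on the lagged predictors. The benchmark model is

$$
Y_t=\alpha+\beta'X_{t-1}+U_t,\qquad X_t=\theta+\Phi X_{t-1}+V_t,\qquad t=1,\dots,n. \tag{1}
$$

Here $X_t\in\mathbb R^k$, $X_0$ is an observed constant, and $\xi_t=(U_t,V_t')'$ are i.i.d. with mean zero and law $F$. Put $x_t=X_{t-1}-n^{-1}\sum_sX_{s-1}$ and $S=\sum_t x_tx_t'$. The least squares estimator satisfies

$$
\hat\beta_{\rm LSE}-\beta=S^{-1}\sum_{t=1}^n x_tU_t .
$$

It converges at rate $\sqrt n$ for stationary predictors and at rate $n$ for nearly integrated ones. In the second case, correlation between $U_t$ and $V_t$ makes its t-ratio nonnormal, with a limit that depends on parameters that cannot be estimated consistently. See Cavanagh, Elliott and Stock (1995) and Stambaugh (1999).

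One group of remedies keeps the rate and gives up the normal t-ratio. It includes the Bonferroni test of Campbell and Yogo (2006), the conditional test of Jansson and Moreira (2006), and the tests of Elliott, Müller and Watson (2015) and Werker and Zhou (2022) based on least favorable distributions. These are designed for one predictor. Breitung and Demetrescu (2015) obtain two-sided chi-square tests at rate $n$ from exogenous instruments.

A second group keeps the normal t-ratio and gives up part of the rate. The leading example is the IVX method of Phillips and Magdalinos (2009) and Kostakis, Magdalinos and Stamatogiannis (2015), extended by Magdalinos and Petrova (2025) and Kasparis (2026). The self-weighted estimator of Hu et al. (2024) has a rate slightly below $n$.

Zhu, Cai and Peng (2014) aimed at both properties. Their weighted score succeeds when $\alpha$ is known. For unknown $\alpha$ they proposed long differences, because first differences lose the rate. The intercept remains costly for related methods; see Ibragimov, Kim and Skrobotov (2025).

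The question is therefore whether model (1), with unknown intercepts, has a t-ratio that is standard normal regardless of persistence and whose standard error has the least squares order. We answer it for every innovation law with more than two moments. With one predictor, such a t-ratio exists **unless** $V_t$ is normal and $U_t=rV_t+E_t$, with $r\ne0$ and $E_t$ independent of $V_t$. In that case none exists, even if $F$ is known. Zhu, Cai and Peng regarded normality as a restrictive assumption in earlier work. It turns out to be the only case in which the goal is out of reach.

Our construction replaces $U_t$ by a nonlinear score that is uncorrelated with $V_t$ and insensitive to the estimation of $\Phi$. It has antecedents in unit root testing. Hasan and Koenker (1997) orthogonalized a rank score to obtain a normal limit, and Thompson (2004) showed that the resulting test loses its local power under Gaussian errors. Im, Lee and Tieslau (2014) added nonlinear functions of residuals to the regression. For predictive regressions the closest work is Werker and Zhou (2022), where nonnormality increases power but persistence remains a nuisance parameter. Here nonnormality removes that parameter, and the converse covers all estimators.

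Section 2 presents the methods and the theorems. Section 3 evaluates the efficiency bound in examples, and Section 4 concludes. The proofs are in Section 5.

## 2. Methodology and asymptotic properties

Let $\mathcal F$ be the set of laws on $\mathbb R^{1+k}$ with mean zero, nonsingular covariance matrix and a finite moment of some order above two. No density is required.

For $M\ge1$, let $\Theta_n(M)$ consist of all $\vartheta=(\alpha,\beta,\theta,\Phi,X_0)$ such that

$$
\Phi=P\,{\rm diag}(\phi_1,\dots,\phi_k)P^{-1},\qquad \|P\|,\|P^{-1}\|\le M,\qquad -1+M^{-1}\le\phi_i\le1,
$$

and such that $\mu=P^{-1}(\theta+\Phi X_0-X_0)$ satisfies

$$
|\mu_1|\le M,\qquad |\mu_i|\le M(1-\phi_i+n^{-1})^{1/2}\quad(i\ge2).
$$

This allows any mixture of stationary, mildly integrated, nearly integrated and cointegrated predictors. It also allows initial values of the order of the stationary standard deviation, and a linear trend in one direction. For $k=1$ we write $\phi$ for $\Phi$, and the condition on $\mu$ only says that $\theta-(1-\phi)X_0$ is bounded.

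A sequence $(\vartheta_n,F_n)$ with $F_n\in\mathcal F$ is *admissible at* $F\in\mathcal F$ if, for some $M$, some $q\in(0,1]$ and all large $n$,

$$
\vartheta_n\in\Theta_n(M),\qquad E_{F_n}|\xi|^{2+q}\le M,\qquad W_2(F_n,F)\le Mn^{-q},
$$

where $W_2$ is the quadratic Wasserstein distance. Convergence along all admissible sequences implies uniformity over $\Theta_n(M)$, and it also allows local changes in $F$.

Let $\mathcal C$ be the space of $C^2$ functions $\psi(u,v)$ with bounded first and second derivatives. With $\xi=(U,V')'\sim F$, define

$$
a(\psi)=E\,\partial_u\psi(\xi),\qquad c(\psi)=\begin{pmatrix}E\,\nabla_v\psi(\xi)\\ {\rm Cov}(V,\psi(\xi))\end{pmatrix},\qquad \sigma^2(\psi)={\rm Var}\,\psi(\xi),
$$

and

$$
J(F)=\sup\{a(\psi)^2:\ \psi\in\mathcal C,\ c(\psi)=0,\ \sigma(\psi)\le1\}\in[0,\infty].
$$

This is a constrained version of the variational Fisher information of Huber (1981). The first half of the constraint $c(\psi)=0$ removes the effect of estimating $\Phi$. The second half removes the endogeneity.

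We call $G=b'V$ an *endogenous Gaussian factor* if $G$ is normal, ${\rm Cov}(U,G)\neq0$, and $G$ is independent of the residual $\xi-{\rm Cov}(\xi,G)G/{\rm Var}(G)$. Our main result is the following.

**Theorem 1.** *For $F\in\mathcal F$ the following are equivalent.*

(a) *$F$ has no endogenous Gaussian factor.*

(b) *$J(F)>0$.*

(c) *For each $j\le k$ there are statistics $\hat\beta_j$ and $\hat s_j>0$, possibly depending on $F$, such that along every admissible sequence with $F_n=F$,*

$$
(\hat\beta_j-\beta_j)/\hat s_j\overset d\to N(0,1)\qquad\text{and}\qquad \hat s_j^2/(S^{-1})_{jj}=O_p(1).
$$

We begin the construction with a simple estimator. Let $\hat\xi_t=(\hat U_t,\hat V_t')'$ be the least squares residuals of (1). Choose $g=(g_1,\dots,g_m)'$ with components in $\mathcal C$. Let $A$ be the $(2k+1)\times m$ matrix with columns $(a(g_j),c(g_j)')'$, and let $\Omega={\rm Var}\,g(\xi)$. Denote their sample versions, computed from the residuals, by $\hat A$ and $\hat\Omega$. With $e_1=(1,0,\dots,0)'$, put

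$$
\hat\lambda=\hat\Omega^{-1}\hat A'(\hat A\hat\Omega^{-1}\hat A')^{-1}e_1,\quad \hat\omega^2=\hat\lambda'\hat\Omega\hat\lambda,\quad \hat\beta=\hat\beta_{\rm LSE}+S^{-1}\sum_{t=1}^nx_t\,\hat\lambda'g(\hat\xi_t). \tag{2}
$$

**Theorem 2.** *Suppose that $A$ has rank $2k+1$ and $\Omega$ is nonsingular. Along every admissible sequence, $\hat\omega^2\overset p\to e_1'(A\Omega^{-1}A')^{-1}e_1$, and for every $j$ and every $r\times k$ matrix $R$ of rank $r$,*

$$
\frac{\hat\beta_j-\beta_j}{\hat\omega\sqrt{(S^{-1})_{jj}}}\overset d\to N(0,1),\qquad
\frac{(\hat\beta-\beta)'R'(RS^{-1}R')^{-1}R(\hat\beta-\beta)}{\hat\omega^2}\overset d\to\chi^2_r. \tag{3}
$$

**Remark 1.** For $k=1$ and $g=(u,v,g_0(v))'$, the estimator (2) is the least squares slope of $Y_t-\hat\kappa g_0(\hat V_t)$ on $X_{t-1}$. Here $\hat\kappa$ is the sample version of

$$
\kappa=\frac{{\rm Cov}(U,V)}{E\{Vg_0(V)\}-{\rm Var}(V)\,Eg_0'(V)} .
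$$

By Stein's characterization, the denominator vanishes for all $g_0$ exactly when $V$ is normal.

Next we let the data choose the score. Take compactly supported $C^2$ functions $g_1,g_2,\dots$, bounded by one together with their first two derivatives. We require their span to be dense in $C_c^2$ for the norm $\sup(|\psi|+|\nabla\psi|)$. Let $L=L_n\le\log n$ be integers tending to infinity, and put $n_0=L^9$.

As in Bickel (1982), a negligible initial segment is used for training. Fit (1) by least squares to the first $n_0$ observations, and compute sample versions $\check a,\check c,\check\sigma^2$ from those residuals. Let $\hat\psi$ maximize $\check a(\psi)$ subject to

$$
\psi=\sum_{j\le L}\lambda_jg_j,\qquad\sum_{j\le L}|\lambda_j|\le L,\qquad|\check c(\psi)|\le L^{-1},\qquad|\check\sigma^2(\psi)-1|\le L^{-1}. \tag{4}
$$

Ties are broken lexicographically, and $\hat\psi=0$ if (4) is infeasible. The feasible set is symmetric, so $\check a(\hat\psi)\ge0$. Define

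$$
\hat\omega=\{\check a(\hat\psi)+L^{-1}\}^{-1},\qquad\hat\beta=\hat\beta_{\rm LSE}+\hat\omega\,S^{-1}\sum_{t=1}^nx_t\hat\psi(\hat\xi_t). \tag{5}
$$

**Theorem 3.** *For every $F\in\mathcal F$, the estimator (5) satisfies (3) along every admissible sequence. Moreover, $\hat\omega\le L_n$ and $\hat\omega^{-2}\overset p\to J(F)$ in $[0,\infty]$.*

One procedure is therefore valid for all laws, including the Gaussian ones. It has the least squares rate when $J(F)>0$. When $J(F)=0$ it loses at most the factor $L_n$, which may diverge arbitrarily slowly. The next theorem shows that a diverging loss is then necessary.

**Theorem 4.** *Let $b'V$ be an endogenous Gaussian factor of $F\in\mathcal F$, with $b_j\neq0$. Let $\hat\beta_j$ and $\hat s>0$ be any statistics such that $(\hat\beta_j-\beta_j)/\hat s\overset d\to N(0,1)$ along every admissible sequence with $F_n=F$. Then $n\hat s\overset p\to\infty$ when $\Phi=I$ and $\alpha,\beta,\theta,X_0$ are zero.*

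**Remark 2.** Theorem 4 applies to every device for removing the intercept, including long differences. Its proof varies $\alpha$ and $\theta$ by amounts of order $n^{-1/2}$, so it is silent when either is known. It concerns signed t-ratios, and it does not rule out two-sided chi-square tests at rate $n$.

For one predictor, $J(F)$ is also an efficiency bound. Call a t-ratio *mixed normal* if it is independent of $1/(n\hat s)$ in every joint subsequential limit, along admissible sequences with $X_0=0$ and with $n(1-\phi)$ and $\sqrt n\theta$ bounded.

**Theorem 5.** *Let $k=1$ and $J(F)<\infty$. Suppose that $(\hat\beta-\beta)/\hat s\overset d\to N(0,1)$ along every admissible sequence. Suppose also that $1/(n\hat s)$ has the same limit in distribution, $w_\infty\in[0,\infty]$, along those with $(\beta,\theta,\phi,X_0)=(0,0,1,0)$. Then*

$$
(Ew_\infty)^2\le J(F)\,{\rm Var}(V)/6 .
$$

*If the t-ratio is mixed normal, then*

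$$
Ew_\infty^2\le J(F)\,{\rm Var}(V)/6. \tag{6}
$$

*The t-ratio based on (5) satisfies all these conditions and gives equality in (6).*

**Remark 3.** Suppose that $\hat s^2S\overset p\to\omega^2\in(0,\infty)$. Then $w_\infty^2={\rm Var}(V)Q_0/\omega^2$, where $Q_0$ is the integrated square of a demeaned Brownian motion. We have $EQ_0=1/6$ and $EQ_0^2=1/20$. So (6) says that $\omega^2\ge1/J(F)$. Without mixed normality, Hölder's inequality $(EQ_0^{1/2})^2\ge(EQ_0)^3/EQ_0^2$ still gives $\omega^2\ge5/\{9J(F)\}$.

Finally, the Gaussian obstacle has an exact finite sample form.

**Theorem 6.** *Let $k=1$ and $X_0=0$, and fix $n$ and $\pi\in(0,1)$. There is no real-valued statistic $\hat\beta$ such that $P(\hat\beta\le\beta)=\pi$ for all $\alpha,\beta,\theta$, all $|\phi|<1$ and all normal $F\in\mathcal F$.*

Thus the Gaussian model has neither a median-unbiased slope estimator nor a finite one-sided confidence bound with constant coverage.

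## 3. The efficiency bound in examples

Let $k=1$ and $U=rV+E$, where $r\ne0$ and $E$ is independent of $V$. Suppose that $E$ and $V$ have location scores $\ell_E,\ell_V$ and finite Fisher informations $I_E,I_V$. Integration by parts shows that $J(F)$ is the squared $L^2$ distance of $\ell_E$ from the span of $\ell_V-r\ell_E$ and $V$. The part of $\ell_V$ orthogonal to $V$ has variance $I_V-1/{\rm Var}(V)$. Hence

$$
\frac1{J(F)}=\frac1{I_E}+\frac{r^2}{I_V-1/{\rm Var}(V)} .
$$

The last denominator is the gap in the Cramér–Rao inequality for $V$, which is zero only for the normal law.

Now let $E$ be normal, let $V$ be Student $t_\nu$, and put $\delta={\rm Corr}(U,V)$. The ratio of the efficient standard error to the nominal least squares standard error is

$$
\{1-\delta^2+\delta^2(\nu-2)(\nu+3)/6\}^{1/2}.
$$

**Table 1.** *Limiting ratio of standard errors, computed from the formula above.*

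| $\delta$ | $\nu=3$ | $\nu=4$ | $\nu=5$ | $\nu=8$ | normal |
|---|---|---|---|---|---|
| $-0.50$ | 1.00 | 1.15 | 1.32 | 1.87 | $\infty$ |
| $-0.75$ | 1.00 | 1.32 | 1.64 | 2.57 | $\infty$ |
| $-0.95$ | 1.00 | 1.48 | 1.93 | 3.17 | $\infty$ |

For IVX at a unit root, the corresponding ratio diverges as a power of $n$ in every column.

## 4. Conclusion

A predictive regression with unknown intercepts has normal t-ratios at the least squares rate, regardless of persistence, exactly when its innovations have no endogenous Gaussian factor. The quantity $J(F)$ decides existence and, for one predictor, gives the best precision of a mixed normal t-ratio.

The results use i.i.d. innovations with more than two moments. They do not cover conditional heteroskedasticity or the infinite variance predictors considered by Zhu, Cai and Peng (2014). The estimator (5) is meant to establish attainability, and (2) is the practical version. We have not studied its finite sample behavior, and Table 1 shows that it is imprecise for nearly normal innovations.

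## 5. Proofs

Let $\mathcal A_t=\sigma(\xi_1,\dots,\xi_t)$ and $\Sigma={\rm Var}(V)$. A subscript $n$ on $E$, ${\rm Cov}$, $a$, $c$ or $\sigma$ means that it is computed under $F_n$, with any random function held fixed. We use three standard facts.

- A martingale whose total conditional variance is $O_p(a_n^2)$ is $O_p(a_n)$.
- A martingale array is asymptotically normal if its conditional covariances converge in probability to constants and the conditional Lyapunov condition holds [Hall and Heyde (1980), Corollary 3.1]. We also use the functional version.
- Suppose that $(H_n,M_n)$ converges weakly in the Skorokhod space, where $H_n$ is adapted and $M_n$ is a martingale with $\sup_nE|M_n(1)|^2<\infty$. Then $\int H_n(r-)\,dM_n(r)$ converges jointly with them to the corresponding integral [Kurtz and Protter (1991), Theorem 2.2].

We also use an elementary approximation fact. A subspace that is dense for a seminorm remains dense after imposing finitely many continuous homogeneous linear constraints. To see this, correct each approximant by a linear right inverse of the constraint map restricted to the subspace.

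**Lemma 1.** *If $J(F)<\infty$, there are $b\in\mathbb R^k$ and $h\in L^2(F)$, with $Eh=0$, $EhV=0$ and $Eh^2=J(F)$, such that $e=(1,(\Sigma b)')'$ satisfies*

$$
E\{e'\nabla\psi(\xi)\}=E\{\psi(\xi)(b'V+h(\xi))\}\qquad\text{for all }\psi\in\mathcal C. \tag{7}
$$

*Moreover, $J(F)=0$ if and only if $F$ has an endogenous Gaussian factor. Any such factor $b'V$, scaled so that ${\rm Cov}(U,b'V)=1$, satisfies (7) with $h=0$.*

*Proof.* On $\ker c$ we have $|a(\psi)|\le J(F)^{1/2}\sigma(\psi)$, and this constant is the best possible. The Riesz theorem gives $h$ in the $L^2$ closure of $\{\psi-E\psi:\psi\in\ker c\}$ with $Eh^2=J(F)$ and $a(\psi)=E\psi h$ on $\ker c$. In particular $Eh=0$ and $EhV=0$.

The functional $a(\psi)-E\psi h$ vanishes on $\ker c$, so it is a linear combination of the coordinates of $c$. This gives (7) with $e=(1,p')'$ for some $p$ and $b$. Taking $\psi=v_i$ shows that $p=\Sigma b$.

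Suppose $h=0$, and put $G=b'V$. Taking $\psi=u$ gives ${\rm Cov}(U,G)=1$, so $e={\rm Cov}(\xi,G)$. Let $\xi^\perp=\xi-eG/{\rm Var}(G)$. The derivatives of $G$ and $\xi^\perp$ in the direction $e$ are ${\rm Var}(G)$ and $0$. Apply (7) to $\exp(isG+it'\xi^\perp)$. The joint characteristic function $\varphi(s,t)$ then satisfies $\partial_s\varphi=-s{\rm Var}(G)\varphi$. Hence

$$
\varphi(s,t)=\exp\{-s^2{\rm Var}(G)/2\}\,\varphi(0,t),
$$

and $G$ is an endogenous Gaussian factor.

Conversely, for such a factor, Gaussian integration by parts given $\xi^\perp$ yields (7) with $h=0$. Then $a$ vanishes on $\ker c$, so $J(F)=0$. ∎

**Lemma 2.** *Every subsequence of an admissible sequence has a further subsequence with the following properties. There are $\epsilon\in(0,1/2]$, nonrandom nonsingular matrices $D_n$ and $\mathcal A_{t-1}$-measurable vectors $z_t$ such that $\tilde z_t:=D_n^{-1}x_t=z_t-\bar z$, and:*

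(i) *$\sum_t|z_t|^2=O_p(1)$ and $\max_t|z_t|=O_p(n^{-\epsilon})$.*

(ii) *$Q_n:=\sum_t\tilde z_t\tilde z_t'\overset d\to Q$, where $Q$ is almost surely positive definite.*

(iii) *Let $0\le n_0\le(\log n)^9$, and let $\psi_n\in\mathcal C$ be $\mathcal A_{n_0}$-measurable with first and second derivatives bounded by $C\log n$. Put*

$$
\varepsilon_t=\{\psi_n(\xi_t)-E_n\psi_n\}1(t>n_0).
$$

*If $\sigma_n(\psi_n)\overset p\to1$ and ${\rm Cov}_n(V,\psi_n)\overset p\to0$, then*

$$
\Big(Q_n,\sum_t\tilde z_t\varepsilon_t\Big)\overset d\to(Q,Q^{1/2}N),
$$

*where $N\sim N(0,I_k)$ is independent of $Q$.*

*Proof.* We pass to subsequences so that all bounded nonrandom quantities below converge, including $P$. Replace $X_t$ by $P^{-1}(X_t-X_0)$ and $V_t$ by $P^{-1}V_t$, and keep the name $\Sigma$ for the limiting covariance matrix. Then

$$
X_{it}=m_{it}+\zeta_{it},\qquad m_{it}=\mu_i\sum_{s=0}^{t-1}\phi_i^s,\qquad\zeta_{it}=\sum_{s=1}^t\phi_i^{t-s}V_{is}.
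$$

Let $\gamma_i=\lim n(1-\phi_i)\in[0,\infty]$. Group 1 consists of the coordinates with $\gamma_i<\infty$, and group 2 of the others. We take $D_n=P\,{\rm diag}(d_i)$, with $d_i$ defined below.

*Group 1.* Put $d_i=n+n^{3/2}|\mu_i|$, $z_{it}=X_{i,t-1}/d_i$ and $\rho_i=\lim n/d_i$. Then $\rho_i>0$ for $i\ge2$. Let $B$ be the Brownian limit of $n^{-1/2}\sum_{t\le nr}V_t$. Summation by parts gives, jointly in $i$,

$$
\sqrt n\,z_{i,[nr]+1}\Rightarrow\Gamma_i(r)=\pm(1-\rho_i)\int_0^re^{-\gamma_is}ds+\rho_i\int_0^re^{-\gamma_i(r-s)}dB_i(s).
$$

This proves (i) for group 1.

Put $\tilde\Gamma=\Gamma-\int_0^1\Gamma$. The matrix $Q^{(1)}=\int_0^1\tilde\Gamma\tilde\Gamma'$ is almost surely positive definite. Indeed, if $y'\Gamma$ is constant, its quadratic variation vanishes, so $\rho_iy_i=0$ for all $i$. Only $y_1$ can then be nonzero, and only if $\rho_1=0$. In that case $\Gamma_1$ is a nonconstant deterministic function, so $y_1=0$ as well.

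*Group 2.* Put $l_i=(1-\phi_i^2)^{-1}$. Then $l_i=o(n)$, and both $(1-\phi_i)^{-1}$ and $(1-|\phi_i|)^{-1}$ are of exact order $l_i$. Let $\tilde m_{it}$ be $m_{i,t-1}$ minus its sample mean. Summing geometric series gives

$$
\max_t|\tilde m_{it}|=O(|\mu_i|l_i),\qquad\sum_t|\tilde m_{it}|=O(|\mu_i|l_i^2),\qquad\sum_t\tilde m_{it}^2\asymp\mu_i^2l_i^3. \tag{8}
$$

Put

$$
d_i^2=nl_i+\sum_t\tilde m_{it}^2,\qquad z_{it}=(\tilde m_{it}+\zeta_{i,t-1})/d_i,\qquad\rho_i=\lim\sqrt{nl_i}/d_i .
$$

For $i\ge2$ we have $\mu_i^2=O(1/l_i)$, so $\rho_i=1$.

Since $d_i^2\ge(nl_i\sum_t\tilde m_{it}^2)^{1/2}$, (8) gives $\max_t\tilde m_{it}^2/d_i^2=O(n^{-1/2})$. We also have $|\zeta_{it}|\le Cl_i\max_s|V_{is}|$ and, by summation by parts, $|\zeta_{it}|\le C\max_s|\sum_{u\le s}V_{iu}|$. Multiplying these two bounds gives

$$
\max_t\zeta_{it}^2/(nl_i)=O_p(n^{1/(2+q)-1/2}).
$$

This proves the second part of (i).

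The autoregression implies

$$
(1-\phi_i\phi_j)\sum_t\zeta_{i,t-1}\zeta_{j,t-1}=\sum_t(V_{it}V_{jt}+\phi_i\zeta_{i,t-1}V_{jt}+\phi_j\zeta_{j,t-1}V_{it})-\zeta_{in}\zeta_{jn}.
$$

The right side is $n\Sigma_{ij}+o_p(n)$, because $E\zeta_{it}^2\le Cl_i=o(n)$. Furthermore, for nonrandom $y_t$,

$$
E\Big(\sum_ty_t\zeta_{i,t-1}\Big)^2\le Cl_i^2\sum_ty_t^2=o(d_i^2)\sum_ty_t^2. \tag{9}
$$

Thus the cross products of $\tilde m$ and $\zeta$ are negligible, and $\sum_tz_t^{(2)}z_t^{(2)\prime}\overset p\to Q^{(2)}$, where

$$
Q^{(2)}_{ij}=\rho_i\rho_j\Sigma_{ij}C_{ij}+(1-\rho_1^2)1(i=j=1),\qquad C_{ij}=\lim\frac{(l_il_j)^{-1/2}}{1-\phi_i\phi_j}.
$$

This completes (i). The matrix $(C_{ij})$ is a limit of Gram matrices of the unit vectors $(l_i^{-1/2}\phi_i^t)_{t\ge0}$. By the Schur product theorem, $(\Sigma_{ij}C_{ij})\ge\lambda_{\min}(\Sigma)I$. Hence $Q^{(2)}$ is positive definite.

*Joint limit.* By (8) and (9),

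$$
n^{-1/2}\sum_{t\le nr}z_t^{(2)}\overset p\to0\qquad\text{for each }r\in[0,1]. \tag{10}
$$

The limit $\Gamma$ is continuous, so $\sqrt nz_t^{(1)}$ can be approximated uniformly, in probability, by step functions on fixed grids. Then (10) and the Cauchy–Schwarz inequality give $\sum_tz_t^{(1)}z_t^{(2)\prime}\overset p\to0$. Also $\sqrt n\bar z^{(2)}\overset p\to0$. This proves (ii) with $Q={\rm diag}(Q^{(1)},Q^{(2)})$.

For (iii), we may set $\psi_n=0$ on the event $\sigma_n(\psi_n)>2$, whose probability tends to zero. Consider the martingales

$$
n^{-1/2}\sum_{t\le nr}V_t,\qquad n^{-1/2}\sum_{t\le nr}\varepsilon_t,\qquad\sum_{t\le n}z_t^{(2)}\varepsilon_t .
$$

The Lyapunov condition follows from (i) and $|\varepsilon_t|\le C(1+|\xi_t|)\log n$. The first $n_0$ periods make a negligible contribution to the conditional covariances. The cross covariances vanish by (10) and the assumption on ${\rm Cov}_n(V,\psi_n)$. The three martingales therefore converge jointly to independent limits: $B$, a standard Brownian motion $B^\varepsilon$, and $N_2\sim N(0,Q^{(2)})$.

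By the Kurtz–Protter theorem, $\sum_t\tilde z_t\varepsilon_t$ converges jointly with $Q_n$ to the vector with blocks $\int\tilde\Gamma\,dB^\varepsilon$ and $N_2$. Given $B$, this vector is $N(0,Q)$. ∎

**Lemma 3.** *Along the subsequence of Lemma 2, $D_n'(\hat\beta_{\rm LSE}-\beta)=O_p(1)$ and $\sum_t|\hat\xi_t-\xi_t|^2=O_p(1)$. If $\psi_n$ satisfies the measurability and derivative conditions in (iii), then*

$$
D_n'S^{-1}\sum_tx_t\psi_n(\hat\xi_t)=Q_n^{-1}\sum_t\tilde z_t\varepsilon_t-a_n(\psi_n)D_n'(\hat\beta_{\rm LSE}-\beta)+O_p(|c_n(\psi_n)|)+o_p(1). \tag{11}
$$

*Proof.* By (i), $\bar z=O_p(n^{-1/2})$ and $\Pi_n:=(\sum_t\xi_t\tilde z_t')Q_n^{-1}=O_p(1)$. The first column of $\Pi_n'$ is $D_n'(\hat\beta_{\rm LSE}-\beta)$. Moreover $\delta_t:=\xi_t-\hat\xi_t=\bar\xi+\Pi_n\tilde z_t$, so $\sum_t|\delta_t|^2=O_p(1)$.

Taylor's theorem and $\sum_t\tilde z_t=0$ give

$$
\sum_t\tilde z_t\psi_n(\hat\xi_t)=\sum_t\tilde z_t\{\psi_n(\xi_t)-E_n\psi_n\}-\sum_t\tilde z_t\delta_t'\nabla\psi_n(\xi_t)+O_p(n^{-\epsilon}\log n).
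$$

In both sums on the right, the terms with $t\le n_0$ contribute $O_p(n^{-\epsilon}n_0\log n)=o_p(1)$.

For $t>n_0$, the vectors $\eta_t=\nabla\psi_n(\xi_t)-E_n\nabla\psi_n$ are martingale differences bounded by $C\log n$. Hence

$$
\sum\eta_t=O_p(\sqrt n\log n),\qquad\sum z_{it}\eta_t=O_p(\log n),\qquad\sum z_{it}z_{jt}\eta_t=O_p(n^{-\epsilon}\log n).
$$

It follows that $\sum_t\tilde z_t\delta_t'\eta_t=o_p(1)$. The second sum is therefore $Q_n\Pi_n'E_n\nabla\psi_n+o_p(1)$. Multiplying by $Q_n^{-1}$ gives (11). ∎

**Proof of Theorem 2.** Lemma 3 and the law of large numbers give $\hat A\overset p\to A$ and $\hat\Omega\overset p\to\Omega$. So $\hat\lambda\overset p\to\lambda$ and $\hat\omega\overset p\to\omega>0$, the population values. By (11), applied to each $g_j$, replacing $\hat\lambda$ by $\lambda$ changes $D_n'\hat\beta$ by $o_p(1)$.

The function $\psi=\lambda'g/\omega$ has $a(\psi)=1/\omega$, $c(\psi)=0$ and $\sigma(\psi)=1$. With $n_0=0$, (11) and Lemma 2 give

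$$
\big(Q_n,\ \hat\omega^{-1}D_n'(\hat\beta-\beta)\big)\overset d\to(Q,Q^{-1/2}N). \tag{12}
$$

Let $O_n$ be obtained from the columns of $D_n^{-1}R'$ by Gram–Schmidt orthonormalization, and pass to a subsequence with $O_n\to O$. The Wald statistic in (3) is the squared norm of

$$
(O_n'Q_n^{-1}O_n)^{-1/2}O_n'\hat\omega^{-1}D_n'(\hat\beta-\beta).
$$

When $R$ is the $j$th coordinate row, this expression is the t-ratio. By (12) its limit is $N(0,I_r)$ conditionally on $Q$. The original subsequence was arbitrary, so (3) follows. ∎

**Proof of Theorem 3.** Since $\Theta_n(M)\subset\Theta_{n_0}(M)$, Lemma 3 applies to the training segment. Consider the $O(L^2)$ sample moments of the $g_j$, $j\le L$, that enter $\check a$, $\check c$ and $\check\sigma^2$. Replacing residuals by innovations changes them by $O_p(n_0^{-1/2})$, uniformly. By Chebyshev's inequality, their largest sampling error is $O_p(Ln_0^{-1/2})$. Their expectations under $F_n$ and $F$ differ by $O(n^{-q})$. Thus, uniformly over $\sum_j|\lambda_j|\le L$,

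$$
|\check a-a|+|\check c-c|+|\check\sigma^2-\sigma^2|=O_p(L^3n_0^{-1/2}+L^2n^{-q})=o_p(L^{-1}). \tag{13}
$$

The same holds with $a_n,c_n,\sigma_n$ in place of $a,c,\sigma$.

We next check that $\ker c$ contains a function of positive variance. If the support of $F$ is infinite, take $2k+1$ disjointly supported bumps at support points, all vanishing near another support point. Some nontrivial combination of them lies in $\ker c$. If the support is finite, take a function that is constant near each support point and equals there the residual of $U$ regressed on $V$.

By rescaling, and by adding such a function to any element of zero variance, we obtain

$$
J(F)^{1/2}=\sup\{a(\psi):c(\psi)=0,\ \sigma(\psi)=1\}. \tag{14}
$$

Multiplication by smooth cutoffs shows that the span of the $g_j$ is dense in $\mathcal C$ for the seminorm $(E\psi^2)^{1/2}+E|\nabla\psi|$. By the approximation fact, the supremum in (14) may be restricted to that span.

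By (13), each fixed $\psi$ in the span with $c(\psi)=0$ and $\sigma(\psi)=1$ satisfies (4) with probability tending to one. Hence (4) is feasible, and $\check a(\hat\psi)$ exceeds any number below $J(F)^{1/2}$, with probability tending to one. In particular, $c_n(\hat\psi)\overset p\to0$ and $\sigma_n(\hat\psi)\overset p\to1$.

If $J(F)<\infty$, (7) gives $a(\psi)\le J(F)^{1/2}\sigma(\psi)+C|c(\psi)|$. Therefore $\hat\omega^{-1}\overset p\to J(F)^{1/2}$ in all cases.

Finally, $\hat\omega^{-1}-a_n(\hat\psi)=o_p(1)$ by (13). Thus (5) and (11) give

$$
\hat\omega^{-1}D_n'(\hat\beta-\beta)=Q_n^{-1}\sum_t\tilde z_t\varepsilon_t+o_p(1).
$$

This step does not require $\hat\omega$ to be bounded. Lemma 2 now gives (12), and (3) follows as before. ∎

**Proof of Theorems 4 and 5.** We move $\beta$ and $\Phi$ together in the direction given by (7). Part of the resulting score is a function of the endpoint of the predictor. A pivotal statistic cannot respond to that part.

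*Step 1: a submodel.* Take $b,h,e$ from Lemma 1. For Theorem 4 use the given factor, so that $h=0$. For Theorem 5 put $j=1$. Choose $\tau\in\mathbb R^k$ with $|\tau_j|=1$ and $b=-\kappa\tau$ for some $\kappa\ge0$. Put $Z_t=\tau'X_t$ and $\sigma^2=\tau'\Sigma\tau$.

Write $\|\cdot\|$ for the norm of $L^2(F)$. Choose $h_0\in C_c^\infty$ with $Eh_0=0$, $Eh_0V=0$ and $\|h-h_0\|\le1$. By the approximation fact, $\|h-h_0\|$ can be made arbitrarily small. For Theorem 4 take $h_0=0$.

For $0\le s\le1$ and $0\le\eta\le\Lambda$, let $P_{s,\eta}$ be the law of the data when $X_0=0$ and

$$
\begin{pmatrix}Y_t\\X_t-X_{t-1}\end{pmatrix}=\frac sn\,eZ_{t-1}+\xi_t,\qquad\xi_t\sim F_\eta,\qquad \frac{dF_\eta}{dF}=\varrho:=1+\frac{\eta h_0}{\sqrt n}.
$$

Here $\beta=s\tau/n$, $\theta=0$ and $\Phi=I-s\kappa\Sigma\tau\tau'/n$. The mean of $U_t$ is absorbed in $\alpha$. The matrix $\Phi$ has a fixed eigenbasis, and its eigenvalues belong to $\{1,\,1-s\kappa\sigma^2/n\}$. A maximal coupling gives $W_2(F_\eta,F)=O(n^{-1/4})$. So these sequences are admissible, and $F_n=F$ in the case of Theorem 4.

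Put $T=\tau_j\hat\beta_j/\hat s$ and $w=1/(n\hat s)$. By assumption, $T-sw\overset d\to N(0,1)$ under $P_{s,\eta}$.

Fix $K,K'>0$. Let $\chi$ be a smooth odd function whose derivative has compact support, takes values in $[0,1]$ and equals one on $[-K',K']$. Let $f\equiv1$; in the mixed normal case we also allow $f(w)=w\wedge K$. Put $H=\chi(T)f(w)$. For fixed $s$ and $\eta$,

$$
E_{s,\eta}\{\chi(T-sw)f(w)\}\to0. \tag{15}
$$

Below, for large $n$, the constants $C$ do not depend on $s,\eta,\Lambda$ or $h_0$.

*Step 2: differentiation in $s$.* Applying (7) to $\psi\varrho$ gives

$$
\int e'\nabla\psi\,dF_\eta=\int\psi\ell\,dF_\eta,\qquad \ell=b'V+h-e'\nabla\varrho/\varrho .
$$

In particular $\ell$ has mean zero under $F_\eta$. Let a superscript $r$ denote translation of a measure by $re$. Applying the identity to translates of $\psi$ and integrating gives

$$
F_\eta^r-F_\eta=\int_0^r(\ell F_\eta)^u\,du .
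$$

So $r\mapsto F_\eta^r$ is Lipschitz in total variation. Consequently $r\mapsto(\ell_0F_\eta)^r$ is continuous in total variation for bounded Lipschitz $\ell_0$. By $L^1$ approximation the same holds for $\ell_0=\ell$. Thus $r\mapsto F_\eta^r$ is continuously differentiable in total variation.

Given the past, the observation $(Y_t,X_t-X_{t-1})$ has law $F_\eta^{sZ_{t-1}/n}$. Change $s$ one period at a time. The difference quotient in period $t$ has total variation at most $C|Z_{t-1}|/n$, which is integrable. Dominated convergence gives, for every bounded statistic $H_0$,

$$
\frac d{ds}E_{s,\eta}H_0=E_{s,\eta}(H_0\Delta),\qquad\Delta=\frac1n\sum_tZ_{t-1}\ell(\xi_t). \tag{16}
$$

Since $E_{s,\eta}\Delta^2\le C$,

$$
|E_{s,\eta}H_0-E_{0,\eta}H_0|\le Cs\sup|H_0|. \tag{17}
$$

*Step 3: decomposition of the score.* Under $P_{s,\eta}$ we have $Z_t=(1-s\kappa\sigma^2/n)Z_{t-1}+\tau'V_t$. Squaring and summing shows that

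$$
E_{s,\eta}\Big|\frac2n\sum_tZ_{t-1}\tau'V_t-\Big(\frac{Z_n^2}n-\sigma^2\Big)\Big|\le Cs+o(1).
$$

Put $\tilde h=h_0/\varrho$. Under $F_\eta$, the variables $V$ and $\tilde h$ are centered and uncorrelated. Also $\ell-b'V-\tilde h$ is centered, with $L^2$ norm at most $\|h-h_0\|+o(1)$. Hence

$$
\Delta=-\frac\kappa2\Big(\frac{Z_n^2}n-\sigma^2\Big)+\Delta_1+\frac{\bar Z}{\sqrt n}\Delta_2+\Delta_3, \tag{18}
$$

where $\bar Z=n^{-1}\sum_tZ_{t-1}$,

$$
\Delta_1=\frac1n\sum_t(Z_{t-1}-\bar Z)\tilde h(\xi_t),\qquad\Delta_2=\frac1{\sqrt n}\sum_t\tilde h(\xi_t),
$$

and $E_{s,\eta}|\Delta_3|\le C(s+\|h-h_0\|)+o(1)$. The $o(1)$ terms in this step are uniform in $s$ and $\eta$.

Write $Z_{t-1}-\bar Z=\sum_ub_{tu}\tau'V_u$. Then $|b_{tu}|\le1$ and $n^{-2}\sum_{t,u}b_{tu}^2=1/6+O(s)+o(1)$. The products $\tilde h(\xi_t)\tau'V_u$ are mutually orthogonal, and those with $t=u$ contribute $O(1/n)$ to $E\Delta_1^2$. Therefore

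$$
E_{s,\eta}\Delta_1^2\le\|h_0\|^2\sigma^2/6+Cs+o(1). \tag{19}
$$

Next, $\Delta_2$ is exactly the score for $\eta$. Hence

$$
\Big|\int_0^\Lambda E_{s,\eta}\Big(H\frac{\bar Z}{\sqrt n}\Delta_2\Big)d\eta\Big|=\Big|E_{s,\Lambda}\Big(H\frac{\bar Z}{\sqrt n}\Big)-E_{s,0}\Big(H\frac{\bar Z}{\sqrt n}\Big)\Big|\le C. \tag{20}
$$

*Step 4: the endpoint term.* We claim that, for each $\eta$,

$$
E_{0,\eta}\{H(Z_n^2/n-\sigma^2)\}\to0. \tag{21}
$$

For $y\in\mathbb R$, perturb $P_{0,\eta}$ as follows.

- For Theorem 4, set $(\alpha,\theta')'=ye/\sqrt n$. This shifts only the Gaussian factor. Put $N_n=n^{-1/2}\sum_tb'V_t=-\kappa Z_n/\sqrt n$, and note that $\kappa>0$.
- For Theorem 5, take a bounded $h_1$ with $Eh_1=0$ and replace $\varrho$ by $\varrho+yh_1/\sqrt n$. The new means are absorbed in $\alpha$ and $\theta$. Put $N_n=n^{-1/2}\sum_t(h_1/\varrho)(\xi_t)$.

In both cases $N_n$ converges under $P_{0,\eta}$ to a normal variable $N_\infty$. The log likelihood ratio is $yN_n-y^2EN_\infty^2/2+o_p(1)$. The perturbed sequence is admissible and has $\beta=0$, so the expectation of $H$ tends to zero along it.

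Let $(H_\infty,N_\infty)$ be any subsequential limit of $(H,N_n)$ under $P_{0,\eta}$. Le Cam's third lemma gives $E(H_\infty e^{yN_\infty})=0$ for all $y$. Hence $E(H_\infty\mid N_\infty)=0$. Since $N_n$ has bounded fourth moments, $E_{0,\eta}(HN_n^2)\to0$.

This proves (21) for Theorem 4. For Theorem 5, the $L^2$ distance between $N_n$ and $Z_n/\sqrt n$ is at most $\|h_1-\tau'V\|+o(1)$. Letting $h_1\to\tau'V$ proves (21).

The moments of order $2+q$ of $Z_n/\sqrt n$ are bounded for some $q\in(0,1]$. Truncate $Z_n^2/n$ at $s^{-1/2}$ and use (17) and (21). This gives

$$
\sup_{0\le r\le s}|E_{r,\eta}\{H(Z_n^2/n-\sigma^2)\}|\le Cs^{q/4}+o(1). \tag{22}
$$

*Step 5: conclusion.* Since $\chi$ is nondecreasing,

$$
\chi(T)-\chi(T-sw)\ge\chi(T)-\chi(T-s(w\wedge K))\ge s(w\wedge K)\chi'(T)-Cs^2 .
$$

By (15), (16) and (17),

$$
\int_0^sE_{r,\eta}(H\Delta)\,dr=E_{s,\eta}H-E_{0,\eta}H\ge sE_{0,\eta}\{(w\wedge K)f(w)\chi'(T)\}-Cs^2+o(1).
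$$

Divide by $s$ and average over $\eta\in[0,\Lambda]$. Bound the left side by (18), (19), (20) and (22), using the Cauchy–Schwarz inequality for $\Delta_1$ and (17) for $H^2$. The $o(1)$ terms are bounded, so they may be integrated. Letting $n\to\infty$ and then $s\to0$ gives

$$
\begin{aligned}
&\limsup_n\frac1\Lambda\int_0^\Lambda E_{0,\eta}\{(w\wedge K)f(w)\chi'(T)\}\,d\eta\\
&\qquad\le\frac{\sigma\|h_0\|}{\sqrt6}\limsup_n\frac1\Lambda\int_0^\Lambda(E_{0,\eta}H^2)^{1/2}d\eta+C\big(\|h-h_0\|+\Lambda^{-1}\big).
\end{aligned}\tag{23}
$$

For Theorem 4, $h=h_0=0$ and nothing depends on $\eta$. Take $f\equiv1$ and $K=1$, and let $\Lambda\to\infty$. Then

$$
\limsup_nE_{0,0}(w\wedge1)\le P\{|N(0,1)|>K'\}.
$$

Since $K'$ is arbitrary, $w\overset p\to0$. This proves Theorem 4.

For Theorem 5, $w\overset d\to w_\infty$ under every $P_{0,\eta}$, and $\limsup_nE_{0,\eta}H^2\le Ef(w_\infty)^2$. In (23) let $\Lambda\to\infty$, then $h_0\to h$, and then $K'\to\infty$. We obtain

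$$
E\{(w_\infty\wedge K)f(w_\infty)\}\le\{J(F)\sigma^2/6\}^{1/2}\{Ef(w_\infty)^2\}^{1/2},\qquad\sigma^2={\rm Var}(V).
$$

The two choices of $f$ give the two bounds as $K\to\infty$.

Finally, the estimator (5) has $1/(n\hat s)=\hat\omega^{-1}|D_n|Q_n^{1/2}/n$, so it is mixed normal by (12). By Theorem 3, its limit satisfies $w_\infty^2=J(F){\rm Var}(V)Q_0$. This gives equality in (6). ∎

**Proof of Theorem 1.** Lemma 1 shows that (a) and (b) are equivalent. Theorem 3 shows that (b) implies (c). At a driftless random walk, $(S^{-1})_{jj}=O_p(n^{-2})$. So (c) contradicts Theorem 4 if (a) fails. ∎

**Proof of Theorem 6.** We differentiate the quantile condition, a device used in another setting by Hirano and Porter (2012). Take $V_t\sim N(0,\sigma^2)$ and $U_t=V_t+E_t$, with $E_t\sim N(0,1)$ independent of $V_t$. Let $p$ be the density of the data. It is positive, and it is smooth in the parameters as an element of $L^1$.

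The derivatives $\partial_\phi+\partial_\beta$ and $\partial_\theta+\partial_\alpha$ leave $E_t$ unchanged. At $(\alpha,\theta,\phi,\sigma)=(0,0,1,1)$, for any $\beta$,

$$
(\partial_\phi+\partial_\beta)p=p\sum_tX_{t-1}V_t,\qquad(\partial_\theta+\partial_\alpha)^2p=p\,(X_n^2-n),\qquad\partial_\sigma p=p\Big(\sum_tV_t^2-n\Big).
$$

Since $2\sum_tX_{t-1}V_t=X_n^2-\sum_tV_t^2$,

$$
\partial_\beta p=\tfrac12(\partial_\theta+\partial_\alpha)^2p-\tfrac12\partial_\sigma p-\partial_\phi p. \tag{24}
$$

Suppose that $\hat\beta$ exists. For fixed $\beta$, the integral $\int1(\hat\beta\le\beta)p$ is constant in $\alpha,\theta,\sigma$ and, by continuity, in $\phi\in(-1,1]$. Write $p_\beta$ for the density at the nuisance values above. Then (24) gives $\int1(\hat\beta\le\beta)\partial_\beta p_\beta=0$ for every $\beta$.

Integrate over $\beta\in[-K,K]$ and apply Fubini's theorem:

$$
0=\int1(\hat\beta\le K)\{p_K-p_{\hat\beta\vee(-K)}\}=\pi-\pi-\int1(-K<\hat\beta\le K)\,p_{\hat\beta}.
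$$

The density is positive, so $\{-K<\hat\beta\le K\}$ is a Lebesgue null set for every $K$. This is impossible for a real-valued statistic. ∎
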